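# Lot-Sizing with Inventory Bounds and Backlogging: Short Proofs of Expected Quadratic Time for Concave Costs and Linear Time for Nonspeculative Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the lot-sizing problem with storage capacities and backlogging over $T$ periods. For concave costs that can be evaluated in constant time, we give a short, self-contained proof that it can be solved exactly in $O(T^2)$ expected time, even if the backlog is also bounded. The proof consists of one shifting argument, one recursion and one searching lemma. The algorithm is randomized, and a deterministic variant takes $O(T^2\alpha(T))$ time, where $\alpha$ is the inverse Ackermann function. Hwang and van den Heuvel state a deterministic $O(T^2)$ bound. We do not reach that bound, and we show that the argument in their report has a gap. For nonspeculative fixed-charge costs we give a short proof of their deterministic $O(T)$ bound.

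**Keywords:** Lot-sizing; Inventory bounds; Backlogging; Dynamic programming; Monge property

## 1. Introduction

This paper is about planning the production of a single item whose demand is known for $T$ periods. Units may be produced early and stored, up to a warehouse capacity that varies over time, or produced late and backlogged. Production, holding and backlogging costs are concave. We also treat the special cases of fixed-charge costs and of fixed-charge costs without speculative motives.

The model without capacities goes back to Wagner and Whitin [21], and Zangwill [22] added backlogging. Aggarwal and Park [2] solved the concave case with backlogging in $O(T^2)$ time, using the matrix search of Aggarwal et al. [1]. For fixed-charge and nonspeculative costs, algorithms running in $O(T\log T)$ and $O(T)$ time appear in [2, 6, 19, 20].

Love [12] introduced inventory bounds and gave an $O(T^3)$ algorithm. Quadratic algorithms for fixed-charge costs are due to Toczylowski [17] and to Atamtürk and Küçükyavuz [3]. Some proposed faster algorithms turned out to be incorrect [14, 18]. The main theorem of the report of Hwang and van den Heuvel [9] is an $O(T^2)$ bound for concave costs. The report also states bounds of $O(T\log T)$ for fixed-charge costs and $O(T)$ for nonspeculative costs. The abstract of the journal version [10] keeps only the $O(T^2)$ and $O(T)$ bounds. We have not examined the body of [10], so our comments concern [9].

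Three recent papers are close to ours in method. Mehiri et al. [13] and Papadopoulos [16] run dynamic programs over finite sets of cumulative production levels, for bounded production and for quantity discounts respectively. Papadopoulos [15] applies the staircase searches of Klawe and Kleitman [11] and Chan [4] to piecewise concave costs, with inventory limits drawn from a fixed number of values.

Our contribution is a short argument that combines these two ideas for arbitrary time-varying bounds. The proof in [9] classifies production periods, links six families of cost terms, and relies on Love's structure theorem and on [1]. We use a single recursion, do not classify periods, and prove the required search from scratch. With constant-time cost evaluations we obtain two results.

- For concave costs, an algorithm that is always correct runs in $O(T^2)$ expected time (Theorem 1). It also handles bounds on the backlog, a case left open in [9].
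- For nonspeculative costs, with no bound on the backlog, a deterministic algorithm runs in $O(T)$ time (Theorem 2). This is Theorem 3 of [9] at full strength.

We fall short of the statements in [9] in two respects. Our quadratic bound for concave costs uses randomization, and without it we obtain $O(T^2\alpha(T))$. For general fixed-charge costs we obtain a deterministic $O(T^2)$ bound, not $O(T\log T)$. Sections 3.3 and 4 give small instances on which the corresponding arguments of [9] fail as written.

Section 2 states the model and the shifting argument. Sections 3, 4 and 5 treat concave, fixed-charge and nonspeculative costs, and Section 6 concludes.

## 2. Problem Formulation and Optimality Properties

The data for period $t=1,\dots,T$ are:

- $d_t\ge 0$: the demand.
- $u_t\ge d_t$: the storage capacity.
- $p_t(\cdot)$, $h_t(\cdot)$, $b_t(\cdot)$: the production, holding and backlogging costs. Each is finite and concave on $[0,\infty)$ and vanishes at $0$.

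A plan chooses quantities $x_t\ge0$, which give the inventories $I_t=I_{t-1}+x_t-d_t$. It must satisfy $I_0=I_T=0$ and $I_{t-1}+x_t\le u_t$. Period $t$ costs $p_t(x_t)+h_t(I_t^+)+b_t(I_t^-)$, where $I_t^+$ and $I_t^-$ are the positive and negative parts of $I_t$. An arithmetic operation, a comparison, a cost evaluation and the drawing of a random index each take constant time.

We work with cumulative quantities:

- $D_t=d_1+\dots+d_t$ and $X_t=x_1+\dots+x_t$, so that $I_t=X_t-D_t$.
- $U_t=\min\{D_T,\ \min_{s\ge t}(D_{s-1}+u_s)\}$. This sequence is nondecreasing, and $D_t\le U_t$.
- $c_t(y)=h_t(y-D_t)$ for $y\ge D_t$, and $c_t(y)=b_t(D_t-y)$ for $y\le D_t$.

The capacity constraint of period $s$ reads $X_s\le D_{s-1}+u_s$. Since $X$ is nondecreasing, the problem is

$$\text{Min }\sum_{t=1}^T\bigl(p_t(X_t-X_{t-1})+c_t(X_t)\bigr)$$

subject to

$$0=X_0\le X_1\le\dots\le X_T=D_T,\qquad X_t\le U_t\quad(t=1,\dots,T).$$

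Let $\Lambda=\{D_0,\dots,D_T\}\cup\{U_1,\dots,U_T\}$. This set has at most $2T+1$ elements, and one merge sorts it in $O(T)$ time. The next property is a weak form of the structure found by Love [12]; compare [16].

**Property 1.** There is an optimal plan with $X_t\in\Lambda$ for every $t$.

**Proof.** Suppose a feasible plan takes a value $v\notin\Lambda$. The periods with $X_t=v$ form an interval $s,\dots,r$ with $1\le s\le r<T$. Let $v^-<v<v^+$ be the neighbors of $v$ in $\Lambda\cup\{X_{s-1},X_{r+1}\}$.

Let the common value of $X_s,\dots,X_r$ range over $[v^-,v^+]$. No $U_t$ lies strictly inside this interval, so the plan stays feasible. No $D_t$ lies strictly inside it, so the cost is a concave function of the common value. Hence one of the endpoints is at least as good as $v$, and moving there reduces the number of distinct values outside $\Lambda$.

Repeating this turns any feasible plan, at no extra cost, into one of the finitely many plans with values in $\Lambda$. □

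## 3. Concave Costs

We first write down the recursion given by Property 1, and then evaluate each of its stages in expected linear time.

### 3.1 An $O(T^3)$ Dynamic Programming Algorithm

Let $\Lambda_0=\{0\}$, and let $\Lambda_t=\{y\in\Lambda:y\le U_t\}$ for $t\ge1$. For $y\in\Lambda_t$, let $V_t(y)$ be the least cost of periods $1,\dots,t$ over nondecreasing sequences with $X_k\in\Lambda_k$ for $k\le t$ and $X_t=y$. Then $V_0(0)=0$ and

$$V_t(y)=c_t(y)+\min\{V_{t-1}(z)+p_t(y-z):\ z\in\Lambda_{t-1},\ z\le y\}.\tag{1}$$

By Property 1 the optimal cost is $V_T(D_T)$, and tracing back the minimizers gives an optimal plan. Direct evaluation takes $O(T^2)$ time per period.

### 3.2 An Improved Algorithm with $O(T^2)$ Expected Time

A *staircase* consists of two sorted finite sets of reals, the *targets* $Y$ and the *sources* $Z$, together with real entries $e(y,z)$ defined for $z\le y$, such that

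$$e(y',z)+e(y,z')\le e(y,z)+e(y',z')\qquad\text{whenever } z\le z'\le y\le y'.\tag{2}$$

Equivalently, for $z\le z'$ the difference $e(y,z)-e(y,z')$ is nonincreasing in $y\ge z'$. To *solve* a staircase is to find for each target $y$ a *best source*, that is, a source $z\le y$ minimizing $e(y,z)$. A target with no source $z\le y$ has minimum $+\infty$.

The entries $e(y,z)=V_{t-1}(z)+p_t(y-z)$ in (1) form a staircase. Indeed, the terms $V_{t-1}$ cancel in (2). The two arguments of $p_t$ on the right lie between the two on the left and have the same sum, so concavity gives the inequality.

The following result is due to Chan [4]. We include a full proof but claim no novelty for its ideas. Halving is standard in matrix searching [1, 11], the sampling estimate is of Clarkson–Shor type [5], and we attribute the combination of sampling with transposition to [4].

**Lemma 1.** A staircase with $m$ targets, $n$ sources and constant-time access to its entries can be solved in $O(m+n)$ expected time by an algorithm that is always correct.

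**Proof.** First drop the targets that have no source, and stop if no target remains. Otherwise, with $m$ now counting the remaining targets, there are two cases.

*Case 1: $n\le 9m$. Halve the targets.* Group the targets into consecutive pairs $y<y^+$. If one is left over, treat it by scanning all sources. On the lower members $y$ of the pairs, the entries $e(y^+,z)$ for $z\le y$ form a staircase. Solve it recursively. For each pair this gives a source $w$ minimizing $e(y^+,z)$ over $z\le y$.

A best source for $y^+$ is found among $w$ and the sources in $(y,y^+]$. These intervals are disjoint, so the total work is $O(m+n)$.

For the lower members, go through the pairs in increasing order with a stack. At the pair $(y,y^+)$, push in increasing order all sources $z\le y$ that have not been pushed before. Then pop all sources larger than $w$. We claim that $w$ or one of the sources just popped is best for $y$.

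A popped source is larger than $w$ and no better than $w$ at $y^+$. By (2) it is no better than $w$ at any later target, so it is never the smallest best source of a later target. Therefore the smallest best source $z^*$ of $y$ was not popped at an earlier pair. If $z^*>w$, it is popped now. If $z^*\le w$, then (2) gives

$$e(y,z^*)-e(y,w)\ \ge\ e(y^+,z^*)-e(y^+,w)\ \ge\ 0,$$

so $w$ is best for $y$. This proves the claim. Each source is pushed and popped at most once, so the work is again $O(m+n)$.

*Case 2: $n>9m$. Sample the sources.*

**Step 1.** Let $S$ consist of a uniformly random set of $r=\lfloor n/2\rfloor$ sources, together with the smallest source. Solve the staircase restricted to $S$. Let $\theta(y)$ be its minimum at $y$, which is finite.

**Step 2.** Call a source $z$ *useful* if $\min_{y\ge z}\,(e(y,z)-\theta(y))<0$. To find these minima, solve the staircase with targets $-Z$, sources $-Y$, and entry $e(y,z)-\theta(y)$ at $(-z,-y)$. It is a staircase because $\theta$ cancels in (2), and (2) is unchanged by this reflection.

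**Step 3.** Solve the original staircase restricted to the useful sources. For each target, return the better of the answers from Steps 1 and 3.

The result is correct because every source that beats $\theta(y)$ at some target $y$ is useful.

To count the useful sources, fix $y$. List the sources $z\le y$ by nondecreasing $e(y,z)$, followed by the other sources. The $r$ random sources cut the rest of the list into $r+1$ gaps of equal expected length, and every $z$ with $e(y,z)<\theta(y)$ lies in the first gap. The expected number of such $z$ is thus at most $(n-r)/(r+1)\le1$. Summing over $y$, the expected number of useful sources is at most $m$.

*Running time.* Every entry of a subproblem is an original entry plus an offset for its target and an offset for its source. Each target and source stores its offset and the original index it represents, so access takes constant time at every depth.

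Choose the time unit so that the work outside recursive calls is at most $m+n$. We show that the expected time is at most $20m+200n$, by induction on $n$ and, for equal $n$, on $m$. A dropped target costs one unit, so we may assume that none is dropped.

In Case 1 we have $m+n\le10m$, and the expected time is at most

$$10m+20(m/2)+200n=20m+200n.$$

In Case 2 each of the three calls has fewer than $n$ sources; for Step 3, note that no member of $S$ is useful. The expected time is at most

$$(m+n)+\bigl(20m+200(n/2+1)\bigr)+(20n+200m)+(20m+200m)\le 641m+121n\le 200n.\quad\square$$

Applying Lemma 1 to (1) for $t=1,\dots,T$ solves the lot-sizing problem in $O(T^2)$ expected time. Three supplements follow at once.

*Bounded backlog.* Nonnegative bounds on $I_t^-$ amount to constraints $X_t\ge L_t$ with $0\le L_t\le D_t$. Add the $L_t$ to $\Lambda$ and sort it. The proof of Property 1 is unchanged. In (1), restrict $\Lambda_t$ to $[L_t,U_t]$ and omit the sources of infinite value.

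*High probability.* Let $\tau=O(T)$ bound the expected time of a stage, and restart any attempt that exceeds $2\tau$ steps. By Markov's inequality each attempt succeeds with probability at least $1/2$, whatever happened before. By Hoeffding's inequality, $4T$ attempts fail to complete the $T$ stages with probability at most $e^{-T/2}$.

*No randomness.* Klawe and Kleitman [11] find the row minima of an $m\times n$ totally monotone staircase matrix, and in particular of one satisfying (2), in deterministic time $O((m+n)\alpha(m+n))$. Their algorithm can replace Lemma 1. This is the only place where we rely on a cited algorithm.

**Theorem 1:** With concave costs that can be evaluated in constant time, an optimal plan for lot-sizing with inventory bounds and backlogging can be found in $O(T^2)$ expected time, with or without bounds on the backlog. The algorithm is always correct, and with restarts it takes $O(T^2)$ time with probability at least $1-e^{-T/2}$. A deterministic variant takes $O(T^2\alpha(T))$ time.

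### 3.3 Why a Rectangular Search Does Not Suffice

Lemma 2 of [9] treats the transition costs of a period $i$ as complete rectangular matrices, which are then searched by [1]. Their entry $(s,t)$ involves the production quantity $d_s+\dots+d_t-u_s$, and this quantity can be negative.

Take $d=(0,0,2,2)$, $u=(1,3,4,2)$ and $p_3(x)=x$, with all other costs zero. This instance meets the assumptions of [9]. The matrix called $g_3'$ there has rows $s=1,2$ and columns $t=3,4$, and it equals

$$\begin{pmatrix}1&3\\ *&1\end{pmatrix},$$

where $*$ corresponds to producing $-1$ units. The asserted inverse-Monge inequality is $1+1\ge 3+*$, which fails for $*=+\infty$. Any value that satisfies it is at most $-1$. The infeasible entry is then the minimum of its row, and the recursion of [9] returns a negative total cost, although all costs are nonnegative.

So no choice of the missing entry repairs that argument. This is why Lemma 1 is stated for staircases.

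## 4. Fixed-charge Costs

Now let $p_t(x)=K_t+p_tx$ for $x>0$, with $K_t\ge0$, and let $h_t(x)=h_tx$ and $b_t(x)=b_tx$. With $V_{t-1}=+\infty$ outside $\Lambda_{t-1}$, recursion (1) becomes

$$V_t(y)=c_t(y)+\min\Bigl\{V_{t-1}(y),\ K_t+p_ty+\min_{z<y}\bigl(V_{t-1}(z)-p_tz\bigr)\Bigr\}.$$

One scan of $\Lambda$ gives all the inner minima, as in [13, 16]. This case therefore takes deterministic $O(T^2)$ time.

We do not prove the $O(T\log T)$ bound stated in [9], and the recursion behind it can miss the optimum. Take $d=(0,1,3)$, $u=(3,5,4)$, $K=(0,0,2)$ and $p=(0,1,0)$, with no holding or backlogging costs. The plan $x=(3,1,0)$ costs $1$. In the notation of [9], $f(2)=3$ is attained only by producing one unit. This is less than the three units carried in from period 1, so formula (15) of [9] excludes period 2. That recursion returns $2$.

## 5. Nonspeculative Costs

Assume fixed-charge costs with $p_t-b_t\le p_{t+1}\le p_t+h_t$ for $t<T$, and no bound on the backlog. We may assume $D_T>0$. Write $h_{s,t}=h_s+\dots+h_t$ and $b_{s,t}=b_s+\dots+b_t$, and set $D_{T+1}=D_T$.

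### 5.1 A Recursion with $O(T)$ States

The next property is essentially Property 4 of [9], where it is stated without proof.

**Property 2.** There is an optimal plan with values in $\Lambda$ such that $D_s\le X_s\le D_{t-1}$ whenever $s<t$ are consecutive production periods.

**Proof.** Among the optimal plans with values in $\Lambda$, take one with the fewest production periods. Let $v=X_s=\dots=X_{t-1}$. Apart from setup costs, the cost as a function of $v$ has slope $p_s+h_{s,t-1}-p_t\ge0$ above $D_{t-1}$. It has slope $p_s-b_{s,t-1}-p_t\le0$ below $D_s$.

If $v>D_{t-1}$, lower $v$ to $\max\{D_{t-1},X_{s-1}\}$. If $v<D_s$, raise it to $\min\{D_s,X_t\}$, which is feasible because $D_s\le U_s$. The plan remains optimal and has values in $\Lambda$. By its choice no production period disappears, so the new value is $D_{t-1}$ or $D_s$. No other level has changed, so the pairs can be treated one at a time. □

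The *states* are $(0,0)$ and the pairs $(j,y)$ with $1\le j\le T$, $y\in\Lambda_j$ and $D_j\le y\le D_{j+1}$. There are $O(T)$ of them. One scan of $\Lambda$ lists them in lexicographic order, and $y$ is nondecreasing along this list.

A *move* goes from a state $(i,z)$ to a state $(j,y)$ through a period $t$ with $i<t\le j$ and $y\le U_t$. It keeps level $z$ in periods $i+1,\dots,t-1$, pays $K_t$ to produce $y-z$ in period $t$, and keeps level $y$ through period $j$. Since

$$z\le D_{i+1}\le D_t\le D_j\le y,$$

the quantity is nonnegative. The same inequalities show that only backlogging costs arise before $t$, and only holding costs from $t$ on.

As $U$ is nondecreasing, a sequence of moves from $(0,0)$ to $(T,D_T)$ gives a feasible plan that costs at most the total charged. Conversely, the plan of Property 2 is such a sequence and is charged exactly its cost. To see this for consecutive production periods $s<t$, use the state $(j,X_s)$, where $j$ is the largest index in $\{s,\dots,t-1\}$ with $D_j\le X_s$.

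The optimal cost is therefore $F(T,D_T)$, where $F(0,0)=0$ and

$$A(t)=\min_{(i,z):\ i<t}\Bigl\{F(i,z)+\sum_{k=i+1}^{t-1}b_k(D_k-z)-p_tz\Bigr\},\tag{3}$$

$$F(j,y)=\min_{t\le j:\ y\le U_t}\Bigl\{A(t)+K_t+p_ty+\sum_{k=t}^{j}h_k(y-D_k)\Bigr\}.\tag{4}$$

### 5.2 An $O(T)$ Algorithm for Nonspeculative Costs

Both minima are handled by the queue technique of Hirschberg and Larmore [8]; see also [7]. The idea of letting lines expire comes from the line-segments approach of [9].

**Lemma 2.** Suppose affine functions $\ell_1,\ell_2,\dots$ arrive with nonincreasing slopes and nondecreasing deadlines $a_k\le+\infty$. Let $f_k(y)=\ell_k(y)$ for $y\le a_k$, and $f_k(y)=+\infty$ otherwise. Between arrivals, queries at nondecreasing points $y$ ask for the minimum of $f_k(y)$ over the functions received, with a minimizer. Then each arrival and each query takes constant amortized time.

**Proof.** For $k<l$ the difference $\ell_k-\ell_l$ is nondecreasing. So the conditions $y\le a_k$ and $\ell_k(y)\le\ell_l(y)$ hold together exactly when $y\le\sigma(k,l)$, for a threshold $\sigma(k,l)\in[-\infty,+\infty]$ computable in constant time. We have $f_k\le f_l$ up to this threshold and, since $a_k\le a_l$, we have $f_l\le f_k$ beyond it.

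Keep a list of functions in order of arrival, such that the thresholds of adjacent pairs increase along the list.

When $l$ arrives, look at the last two members $k<k'$. If $\sigma(k,k')\ge\sigma(k',l)$, then $\min\{f_k,f_l\}\le f_{k'}$ everywhere, so delete $k'$ and repeat. Then append $l$.

At a query $y$, delete the first member as long as its threshold with the second is less than $y$. This is safe because the second member is at least as good from $y$ onward. All remaining thresholds are at least $y$, so the first member is a minimizer.

Each function is deleted at most once, which gives the time bound. □

Up to the common term $\sum_{k<t}b_kD_k$, formula (3) is the minimum of the lines

$$q\ \mapsto\ F(i,z)-\sum_{k\le i}b_k(D_k-z)-zq$$

at $q=p_t+b_{1,t-1}$. Their slopes $-z$ are nonincreasing along the list of states, and their deadlines are infinite. The query points are nondecreasing because $p_t-b_t\le p_{t+1}$.

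Up to the common term $\sum_{k\le j}h_k(y-D_k)$, formula (4) is the minimum of the lines

$$y\ \mapsto\ A(t)+K_t+\sum_{k<t}h_kD_k+(p_t-h_{1,t-1})\,y$$

with deadlines $U_t$. Their slopes are nonincreasing because $p_{t+1}\le p_t+h_t$. The deadlines and the query points are nondecreasing.

Prefix sums give every coefficient in constant time. We keep one list from Lemma 2 for each family of lines, and start the first list with the line of state $(0,0)$. For $t=1,\dots,T$ we perform two steps.

**Step 1.** Query the first list for $A(t)$, and add the line of period $t$ to the second list.

**Step 2.** For each state $(t,y)$ in increasing order of $y$, query the second list for $F(t,y)$, and add the line of this state to the first list.

There are $O(T)$ operations in all, and the stored minimizers give an optimal plan.

**Theorem 2:** With nonspeculative fixed-charge costs, an optimal plan for lot-sizing with inventory bounds and unrestricted backlogging can be found deterministically in $O(T)$ time.

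## 6. Conclusion

In cumulative coordinates, inventory and backlog bounds add only $O(T)$ candidate levels. For concave costs with constant-time evaluation, each period is then one staircase search, which gives $O(T^2)$ expected time. For nonspeculative costs with unrestricted backlogging, $O(T)$ states and two queues suffice.

Two questions are not settled here. One is whether $O(T^2)$ time can be reached for general concave costs without randomization. By (1), a deterministic version of Lemma 1 would be enough. The other is whether general fixed-charge costs admit an $O(T\log T)$ algorithm.
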